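# Thresholding with Duels and Pulls under Arbitrary Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Thresholding Bandit Problem with Dueling Choices (TBP-DC), a learner uses expensive pulls and cheap duels to decide which arms have means above a threshold. We determine its minimax cost, up to logarithmic factors, for every assignment of noise levels to arms and pairs, every price ratio and every confidence level. We assume only that a negative arm is never favored over a positive one, so no ranking, score or transitivity is required. The cost is given by one explicit formula. Our algorithm, Probe-Cascade (PC), attains it without knowing any noise level. A limiting case of the formula gives the cost when the noise levels are known, and hence the price of adaptation. We also obtain instance-optimal bounds under strong stochastic transitivity, and matching bounds for top-$k$ selection under weak stochastic transitivity.

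## 1 Introduction

A thresholding bandit has $K$ arms, and the task is to find those whose mean exceeds a given $\tau$ (Locatelli et al., 2016). Xu et al. (2020) introduced TBP-DC, in which the learner may also duel two arms. Their motivation is crowdsourcing, where comparing two items is cheaper than rating one. Their Rank-Search algorithm estimates Borda scores by duels and locates the threshold by pulls. It requires every positive arm to have a higher Borda score than every negative arm.

This requirement is fragile when some pairs are harder to compare than others. Two passages on one topic may be easy to compare, while passages on different topics produce coin flips. A Borda score then partly measures how many easy opponents an arm has. For example, if the only informative pair consists of two negative arms, its winner has the highest score of all. Xu et al. close by asking for algorithms that adapt to varying noise levels in comparisons. We study this question with no restriction on the noise levels.

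The basic inference is that an arm which beats a known positive arm is positive. The obvious strategy is to label a random sample and infer the other labels from it. With heterogeneous noise, however, the sample must be large for most arms to have an informative opponent in it. It is then too large to pull and must itself be labeled by duels, at a different noise level. Each sample settles only part of the remaining arms, so this recursion branches at every level. We replace it by a single chain of classifiers that may abstain. Each classifier is trained by its predecessor, costs half as much to evaluate, and covers almost as many arms.

**Our contributions.** Write $\ell=\log(1/\delta)$. Section 2 assigns to each noise profile a family of complexities $H_s$, $1\le s\le\infty$. Up to logarithmic factors that do not depend on $\delta$, the minimax cost is

$$\ell H_\ell\ \text{ with unknown noise levels},\qquad \ell H_\infty\ \text{ with known noise levels}.$$

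Section 3 gives the upper bounds. Section 5 gives lower bounds for each profile separately, which also determine the trade-off between duels and pulls. Section 4 derives the following results.

- On any comparison graph with independence number $\alpha$, $\tilde O(K\ell)$ duels and $\tilde O(\alpha\ell)$ pulls suffice simultaneously.
- Not knowing the noise levels can cost a factor of almost $K$. Under strong stochastic transitivity (SST) it costs only logarithmic factors.
- With one more subroutine, the algorithm is instance-optimal on SST instances at every price ratio.
- Under weak stochastic transitivity, the same formula gives the cost of top-$k$ selection for every $k$.

**Related Works.** The closest work is Xu et al. (2020). Their Borda assumption and our assumption are incomparable, and both hold in the linear and Bradley–Terry–Luce models of their experiments. Wang et al. (2025) combine rewards and duels for regret minimization under a total order. Zeng et al. (2026) combine them for best-arm identification in a generalized linear model.

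With duels alone, Ren et al. (2020) study top-$k$ selection under SST and a triangle inequality. Falahatgar et al. (2018) and Lou et al. (2022) study maximum finding and ranking under weaker transitivity. For Condorcet winners, Karnin (2016) separates exploration from verification, and Saad et al. (2026) identify the trade-off between locating an informative opponent and certifying it. The row statistic in our formula expresses that same trade-off. In their problem any loss eliminates an arm. In ours a duel certifies an arm only if its opponent has already been certified, and this dependence is the main difficulty.

Inferring labels from a sample by a leave-one-out argument is an idea of Kane et al. (2017). Training on the failures of earlier rules is boosting by filtering (Schapire, 1990). Optimality for each profile is analogous to universal optimality for each graph (Haeupler et al., 2021).

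## 2 Problem Setup

There are $K\ge2$ arms with means $\mu_i\ne\tau$. The *sign* of arm $i$ is the sign of $\mu_i-\tau$.

**Modes of interactions.**

- A **pull** of arm $i$ costs $\lambda\ge1$. It returns an independent $R$-sub-Gaussian reward with mean $\mu_i$.
- A **duel** $(i,j)$ costs $1$. Arm $i$ wins it independently with probability $M_{ij}=1-M_{ji}$.

The total cost is $n_{\rm duel}+\lambda n_{\rm pull}$. Throughout, instances are *cut-consistent*:

$$M_{ij}\ge 1/2\quad\text{whenever $i$ is positive and $j$ is negative.}$$

Ties and cycles are allowed. For $\sigma\in\{+,-\}$, cut consistency gives the inference rule

$$j\text{ has sign }\sigma\ \text{ and }\ \sigma(M_{ij}-1/2)>0\quad\Longrightarrow\quad i\text{ has sign }\sigma.\tag{1}$$

**The fixed-confidence setting.** Let $\delta\le1/20$ and $\ell=\log(1/\delta)$. An algorithm is *$\delta$-correct* on a class if, on each member, it stops and returns all signs correctly with probability at least $1-\delta$. The values $K,\tau,R,\lambda,\delta$ are known. Constants in $O(\cdot)$ are absolute.

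### 2.1 Problem Complexity

A *noise profile* $\Gamma$ consists of numbers $\beta_i\in(0,1/4]$ and $\gamma_{ij}=\gamma_{ji}\in[0,1/4]$, with $\gamma_{ii}=0$. Let $\mathcal C(\Gamma)$ be the class of instances with

$$|\mu_i-\tau|\ge R\beta_i,\qquad |M_{ij}-1/2|\ge\gamma_{ij}\qquad\text{for all }i,j.$$

The profile says how informative each query is, but not which way it points. An instance's *own profile* consists of its normalized gaps, truncated at $1/4$. Let $\mathcal C^*(\Gamma)$ consist of all relabelings of the instances in $\mathcal C(\Gamma)$.

The information rates per unit cost are $a_i=\beta_i^2/\lambda$ and $w_{ij}=\gamma_{ij}^2$. For a nonempty set $I$ of arms and $s\ge1$, define

$$\mathrm{top}_s(i,I)=\text{the mean of the }\lceil |I|/s\rceil\text{ largest entries of }(w_{ij})_{j\in I}.$$

For $s=\infty$ take the largest entry. Our complexity measure is

$$r_s(I)=\max_{i\in I}\max\{a_i,\mathrm{top}_s(i,I)\},\qquad H_s=\max_{\emptyset\ne I\subseteq[K]}\frac{|I|}{r_s(I)}.\tag{2}$$

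To interpret (2), suppose that $I$ holds the lowest positive arms. Each of them must be certified by a pull or by a duel inside $I$. A learner who knows the profile can use the best opponent. A learner who does not can screen about $\ell$ opponents for the price of one verification, and so reaches the best $1/\ell$ fraction of them.

The function $s\mapsto H_s$ is nonincreasing and constant for $s\ge K$. Also, $16K\le H_\infty\le H_1\le KH_\infty$.

## 3 The Probe-Cascade (PC) Algorithm

### 3.1 Algorithm Description

Let $L=\lceil\log_2K\rceil$, and let $\Lambda$ be a confidence parameter set by the main loop. A query $e$ has a price $c(e)\in\{1,\lambda\}$ and a mean $g(e)$. The mean is $(\mu_i-\tau)/R$ for a pull and $M_{ij}-1/2$ for a duel.

To estimate $g(e)$ *to accuracy $\varepsilon$*, we average $\lceil2\Lambda/\varepsilon^2\rceil$ fresh observations, normalized in the same way. The estimate is *accurate* if its error is below $\varepsilon$. This fails with probability at most $2e^{-\Lambda}$.

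**Test$(e,\sigma,t)$.** Put $\rho=\sqrt{t\,c(e)}$, and reject if $\rho>1/4$. Otherwise estimate $g(e)$ to accuracy $\rho/2$, and accept if $\sigma\hat g(e)\ge\rho/2$.

A test costs at most $9\Lambda/t$. With an accurate estimate, it accepts only if $\sigma g(e)>0$. It also accepts whenever $\sigma g(e)>0$ and the rate of $e$ is at least $t$.

A *probe* tries to certify that an arm $v$ has sign $\sigma$, using a reference set $Q\not\ni v$ of arms with that sign. The first probe needs no knowledge of the profile. It uses Median Elimination (Even-Dar et al., 2006), which finds an $\varepsilon$-optimal arm among $n$ Bernoulli arms with probability $9/10$ using $O(n/\varepsilon^2)$ samples.

**Algorithm 1: Search-Probe$(v,Q,\sigma,t)$**

1. Run Test(pull $v,\sigma,t$).
2. If $Q\neq\emptyset$, do the following for each $d\in\{0,\dots,L\}$ with $2^dt\le1/16$.
   - Draw $\lceil2^{d+2}\ell\rceil$ opponents uniformly from $Q$, with replacement.
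   - By Median Elimination with $\varepsilon=\sqrt{2^dt}/2$, select among them an opponent $j$ that approximately maximizes $\sigma M_{vj}$.
   - Run Test$((v,j),\sigma,2^dt/4)$.
3. Accept if any test accepts.

The second probe uses the profile.

**Algorithm 2: Match-Probe$(v,Q,\sigma,t)$**

1. If $a_v\ge t$, return Test(pull $v,\sigma,t$).
2. On the arms $i\in Q\cup\{v\}$ with $a_i<t$, form the graph of pairs with $w_{ij}\ge t$. Take its lexicographically first maximal matching.
3. If $v$ is unmatched, reject. Otherwise duel $v$ with its partner $N$ times, where $N$ is the least odd integer with $N\ge\Lambda/t$.
4. Accept if $v$ wins the majority and $\sigma=+$, or loses the majority and $\sigma=-$.

The cascade builds reference sets without knowing any signs in advance. It has $L+1$ levels, each with $T$ rules, where

$$\eta=\frac1{8(L+1)},\qquad T=\lceil8\log(1/\eta)\rceil.$$

Rule $(k,j)$ is given by a reference set $Q_{k,j}$ and a rate $t_k$. An arm $v$ *passes* the rule if Probe$(v,Q_{k,j}\setminus\{v\},\sigma,t_k)$ accepts. Each such probe is run only when its outcome is first needed, and the outcome is stored.

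**Algorithm 3: Cascade$(U,\sigma,B)$**

1. For $0\le k\le L$, set $p_k=2^{k-L}$ and $t_k=\eta p_k|U|/(20B)$.
2. Set $Q_{0,j}=\emptyset$ for $1\le j\le T$.
3. For $k=1,\dots,L$ and $j=1,\dots,T$:
   - Sample each arm of $U$ independently with probability $p_k$.
   - Let $Q_{k,j}$ be the sampled arms that pass some rule of level $k-1$ and none of the rules $(k,1),\dots,(k,j-1)$.
4. Return the arms of $U$ that pass some rule of level $L$.

Level $0$ is expensive and is applied to very few arms. Level $L$ is cheap and is applied to all of them. The main loop doubles a guess $B$ for the complexity.

**Algorithm 4: PC**

Set $B_0=1$ for Search-Probe and $B_0=\max_i1/a_i$ for Match-Probe. Let $C_0$ be a large absolute constant. For phases $q=1,2,\dots$, using fresh samples:

1. Set $B=2^qB_0$, $\Lambda=\log(C_0K^2q^2/\delta)$ and $U=[K]$.
2. Repeat $\lceil\log_2(50K)\rceil$ times:
   - Run Cascade$(U,+,B)$ and Cascade$(U,-,B)$.
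   - Give the returned arms the corresponding signs, breaking conflicts arbitrarily, and remove them from $U$.
   - If $U=\emptyset$, stop and output the signs.

### 3.2 Theoretical Analysis

**Theorem 1 (unknown noise levels).** *PC with Search-Probe is $\delta$-correct on all cut-consistent instances. For every profile $\Gamma$ and every instance in $\mathcal C^*(\Gamma)$,*

$$\mathbb E[n_{\rm duel}+\lambda n_{\rm pull}]=O\big(H_\ell\,(\ell+\log\log H_\ell)\log^5K\big).$$

**Theorem 2 (known noise levels).** *Given $\Gamma$, PC with Match-Probe is $\delta$-correct on $\mathcal C(\Gamma)$, and on that class*

$$\mathbb E[n_{\rm duel}+\lambda n_{\rm pull}]=O\big(H_\infty\log(K/\delta)\log^4K\big).$$

*Both claims remain true if $|M_{ij}-1/2|\ge\gamma_{ij}$ is promised only for pairs of opposite signs.*

**Remark.** PC never computes (2), which contains the maximum independent set problem. The last sentence of Theorem 2 means that known gaps across the threshold can compensate for ties among arms of the same sign. All proofs are in Appendix A.

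## 4 Implications of Upper Bounds in Special Cases

**Example 1 (comparison graphs).** Let $G$ be any graph, with independence number $\alpha$. Set $\beta_i=1/4$. Set $\gamma_{ij}=1/4$ on the edges of $G$ and $\gamma_{ij}=0$ elsewhere. Then $r_\infty(I)$ is $1/16$ if $I$ spans an edge and $1/(16\lambda)$ otherwise, so

$$H_\infty=16\max\{K,\lambda\alpha\}.$$

With $\lambda=K/\alpha$, PC uses $\tilde O(K\ell)$ duels, all on edges of $G$, and $\tilde O(\alpha\ell)$ pulls.

Now let $G$ be an unknown union of $\alpha\le K/2$ equal disjoint cliques. Any set $I$ with $|I|\ge2\alpha$ contains an arm with at least $|I|/(2\alpha)$ neighbors in $I$. So the maximum in (2) is attained, up to constants, by an independent set or by $[K]$. This gives

$$\ell H_\ell\asymp\alpha\lambda\ell+K\min\{\alpha+\ell,\ \lambda\ell\}.$$

An arm pays $\alpha$ to find its clique and $\ell$ to be verified, unless pulling it is cheaper.

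**Example 2 (adaptation can be expensive).** Place $K=2^L$ arms at the leaves of a complete binary tree. Let $w_{ij}=2^{-h}/16$, where $h$ is the height of the lowest common ancestor of $i\neq j$. Take $\beta_i=1/4$ and $\lambda=K$.

Any $m\ge2$ leaves include a pair with $2^h\le2K/m$, so $H_\infty\le32K$. Each row of $w$ sums to $L/32$, so $I=[K]$ gives $\ell H_\ell\ge32K^2/L$. At constant confidence, the cost is nearly linear when the tree is known and nearly quadratic when it is hidden.

**Strong stochastic transitivity.** An instance is SST if the arms can be indexed by nondecreasing mean so that $M_{ij}$ is nondecreasing in $i$.

**Proposition 3.** *The own profile of an SST instance satisfies $H_1\le4H_\infty$.*

The quantity $H_s$ charges for an uninformative set of arms wherever it lies. Under SST we can avoid paying for such sets far from the threshold. Call the lowest positive arm $i_u$ and the highest negative arm $i_l$ the *anchors*, when they exist. Let $b(i)$ be the anchor with the sign of $i$. Using the own profile, put

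$$h_i=\frac1{\max\{a_i,\ w_{i,b(i)}\}},\qquad H_*=\sum_ih_i.$$

**Theorem 4.** *Add the Sandwich pass of Appendix A.4 to each phase of PC with Search-Probe. Then Theorem 1 still holds, and on every SST instance the expected cost is also*

$$O\big(H_*(\ell+\log\log H_*)\log^5K\big).$$

The algorithm is not told whether SST holds. On Example 1 of Xu et al. (2020), $H_*=O(K+\lambda)$.

**Selection from duels alone.** Under *weak* stochastic transitivity there is a total order with $M_{ij}>1/2$ whenever $i$ is above $j$. For a profile with $\gamma_{ij}>0$ for all $i\ne j$, define $H_s^0$ by (2), with $a_i=0$ and the maximum restricted to $|I|\ge2$.

**Corollary 5.** *Let $1\le k<K$. Under weak stochastic transitivity, one algorithm finds the top $k$ arms with probability $1-\delta$, without knowing the profile, using*

$$O\big(H_\ell^0(\ell+\log\log H_\ell^0)\log^7K\big)$$

*expected duels. For every profile, any algorithm that is $\delta$-correct on the weakly transitive instances obeying its relabelings needs $\Omega(\ell H_\ell^0)$ expected duels on one of them.*

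Thus, for every noise profile, the median and the maximum have the same minimax cost up to logarithmic factors.

## 5 Lower Bounds

In this section rewards are Gaussian with variance $R^2$.

### 5.1 Profile-Wise and Instance-Wise Lower Bounds

**Theorem 6.** *Fix any $\Gamma$, any $\lambda\ge1$ and any $\delta\le1/20$.*

*(a) An algorithm that is $\delta$-correct on $\mathcal C(\Gamma)$ has expected cost at least $\ell H_\infty/16000$ on some member.*

*(b) An algorithm that is $\delta$-correct on $\mathcal C^*(\Gamma)$ has expected cost at least $\ell H_\ell/16000$ on some member.*

The algorithms may depend on $\Gamma$. The hard instances have a total order consistent with both the duels and the means. Assuming such an order would therefore save only logarithmic factors.

The next bound matches Theorem 4. Its proof adapts the arm-wise argument of Xu et al. (2020) from Borda gaps to direct gaps.

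**Proposition 7.** *An algorithm that is $\delta$-correct on all cut-consistent instances has expected cost at least $\ell H_*/128$ on every SST instance with $\max_i|\mu_i-\tau|\le R$.*

### 5.2 Optimality of $n_{\rm duel}$ and $n_{\rm pull}$

**Corollary 8.** *Suppose an algorithm is $\delta$-correct on $\mathcal C^*(\Gamma)$ and uses at most $D$ expected duels and $P\le D$ expected pulls on every member. Then PC with Search-Probe and $\lambda=D/P$ uses $\tilde O(D)$ expected duels and $\tilde O(P)$ expected pulls on that class. The same holds for $\mathcal C(\Gamma)$ with Match-Probe.*

Indeed, the given algorithm costs at most $2D$ at this price. Theorem 6 bounds the complexity by $O(D)$, and Theorems 1 and 2 apply.

## 6 Conclusion

Formula (2) gives the value of duels for thresholding under any pattern of noise, and one algorithm attains it for all patterns. Two limitations remain. First, the bounds differ by a power of $\log K$ and, for unknown noise, by a $\log\log$ term. Some loss is necessary, because binary search needs $\Omega(\log K)$ pulls even when all gaps are constant. We do not know the best exponent. Second, outside SST our guarantee is a worst case over the directions of the comparisons, and particular instances can be cheaper.

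## Appendix A. Proofs

### A.1 Properties of the Probes

**Lemma 9.** *For Search-Probe let $H=H_\ell$ and $\kappa=O(\ell L+\Lambda)$. For Match-Probe let $H=H_\infty$ and $\kappa=O(\Lambda)$. Under the assumptions of Theorems 1 and 2 respectively:*

*(i) A probe at rate $t$ costs at most $\kappa/t$.*

*(ii) If all arms of $Q$ have sign $\sigma$ and $v$ does not, the probe accepts with probability at most $2(L+2)e^{-\Lambda}$.*

*(iii) If all arms of a set $J$ have sign $\sigma$, then*

$$\sum_{v\in J}\Pr[\mathrm{Probe}(v,J\setminus\{v\},\sigma,t)\text{ accepts}]\ \ge\ \frac{|J|-20tH}{4}.\tag{3}$$

*Proof for Search-Probe.* Each run of Median Elimination costs $O(\ell/t)$. The costs of the tests form a geometric series with sum $O(\Lambda/t)$. This proves (i). There are at most $L+2$ tests, so (1) gives (ii).

For (iii), let $m=|J|\ge1$. Write $v\to j$ if $\sigma(M_{vj}-1/2)>0$. Call a pair *strong* if its rate is at least $t$. Let $S_v$ be the sum of $w_{vj}$ over strong pairs with $j\in J$ and $v\to j$. Call $v$ *good* if $a_v\ge t$ or $S_v\ge tm/\ell$.

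*Many arms are good.* Let $X$ be the set of arms in $J$ that are not good, and suppose it is nonempty. Each strong pair inside $X$ contributes to $S_v$ for one of its endpoints. These pairs therefore have total weight below $|X|tm/\ell$. By Markov's inequality, there is $X'\subseteq X$ with $|X'|\ge|X|/2$ whose arms each meet strong pairs of total weight at most $4tm/\ell$ inside $X$.

For $i\in X'$ we have $a_i<t$ and

$$\mathrm{top}_\ell(i,X')\le t+\frac{4tm/\ell}{\lceil|X'|/\ell\rceil}\le\frac{5tm}{|X'|}.$$

By (2), $H\ge|X'|^2/(5tm)$. Hence

$$|X|\le2\sqrt{5tmH}\le m/2+10tH.$$

So at least $(m-20tH)/2$ arms are good.

*A good arm is accepted with probability at least $1/2$.* If $a_v\ge t$, the pull test suffices. Otherwise let $f_d$ be the fraction of $j\in J\setminus\{v\}$ with $v\to j$ and $w_{vj}\ge2^dt$. Let $n_d=\lceil2^{d+2}\ell\rceil$. The probe uses every scale $d\le L$ with $f_d>0$.

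If $f_L>0$, then $n_Lf_L\ge4\ell\ge2$. If $f_L=0$, each pair counted in $S_v$ has a scale $d<L$ with $2^dt\le w_{vj}<2^{d+1}t$. In that case

$$\sum_dn_df_d\ge\frac{4\ell}{m}\cdot\frac{S_v}{2t}\ge2.$$

In both cases, with probability at least $1-e^{-2}$, some scale $d$ draws an opponent counted by $f_d$. Consider the first such scale. With probability $9/10$, Median Elimination returns $j$ with $\sigma(M_{vj}-1/2)\ge\sqrt{2^dt}/2$. The test then accepts with probability at least $9/10$. The product of these three probabilities exceeds $1/2$, which proves (3).

*Proof for Match-Probe.* Duels occur only if $t\le1/16$, which gives (i). If $v$ has the wrong sign, its partner has the opposite sign to $v$. The duel is then biased against acceptance by at least $\sqrt t$. Hoeffding's inequality gives (ii), using the gap promise only for opposite signs.

For (iii), the matching depends only on $J$ and $t$, so it is the same for all $v\in J$. The acceptance probabilities of two partners sum to $1$. An arm with $a_v\ge t$ is accepted with probability at least $1/2$. The remaining arms form a set $X$ that, if nonempty, has $r_\infty(X)<t$ by maximality. Thus $|X|\le tH$, and the sum in (3) is at least $\max\{0,|J|-tH\}/2$. ∎

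### A.2 Proof of Theorems 1 and 2

For the analysis of the output, imagine that every rule is evaluated on every arm of $U$, with independent samples. This does not change the distribution of the output, because the extra outcomes are never used. In the *ideal run*, we also overrule every acceptance of an arm whose sign is not $\sigma$. All reference sets of the ideal run have sign $\sigma$.

**Lemma 10.** *Cascade has expected cost $O(\kappa BL^2T^2)$. Let $n=|U|$, and let $U_\sigma$ be the arms of $U$ with sign $\sigma$. If $B\ge H$, the ideal run misses at most $(|U_\sigma|+n)/8$ arms of $U_\sigma$ in expectation.*

*Proof.* Deciding whether a sampled arm belongs to $Q_{k,j}$ takes at most $T$ probes at rate $t_k/2$ and $T$ at rate $t_k$. Their reference sets are already available, so there is no recursion. The expected cost of building $Q_{k,j}$ is therefore at most

$$p_kn\cdot\frac{3T\kappa}{t_k}=\frac{60T\kappa B}{\eta}.$$

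There are $LT$ such sets. The last step costs at most $nT\kappa/t_L=20T\kappa B/\eta$. This proves the cost bound.

Now consider the ideal run with $B\ge H$. Let $Y_{k,j}$ be the arms that pass rule $(k,j)$, and let $Z_k=\bigcup_jY_{k,j}$.

Since $p_0n\le1$, we have $20t_0H\le\eta\le1/2$. Apply (3) to a singleton. Each arm of $U_\sigma$ passes each rule of level $0$ independently with probability at least $1/8$. Hence

$$\mathbb E|U_\sigma\setminus Z_0|\le(7/8)^T|U_\sigma|\le\eta|U_\sigma|.\tag{4}$$

Fix $k\ge1$, and let $D_j=Z_{k-1}\setminus\bigcup_{j'<j}Y_{k,j'}$. Condition on all rules before $(k,j)$ and on their outcomes. Then $D_j\subseteq U_\sigma$ is fixed, and $Q=Q_{k,j}$ contains each arm of $D_j$ independently with probability $p_k$.

Let $f(v,Q)$ be the probability that Probe$(v,Q\setminus\{v\},\sigma,t_k)$ accepts. The set $Q\setminus\{v\}$ is independent of the event $v\in Q$. Therefore (3) gives

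$$\begin{aligned}\mathbb E|Y_{k,j}\cap D_j|&=\sum_{v\in D_j}\mathbb Ef(v,Q)=\frac1{p_k}\,\mathbb E\sum_{v\in Q}f(v,Q)\\&\ge\frac14\Big(|D_j|-\frac{20t_kH}{p_k}\Big)\ge\frac{|D_j|-\eta n}{4}.\end{aligned}$$

Removing the conditioning, we get

$$\mathbb E|D_{j+1}|-\eta n\le\tfrac34\big(\mathbb E|D_j|-\eta n\big).$$

After $T$ rules,

$$\mathbb E|Z_{k-1}\setminus Z_k|\le\eta n+\eta|U_\sigma|.\tag{5}$$

An arm of $U_\sigma\setminus Z_L$ lies in $U_\sigma\setminus Z_0$ or in some $Z_{k-1}\setminus Z_k$. Summing (4) and (5) and using $\eta(L+1)=1/8$ completes the proof. ∎

*Correctness.* Including the imagined probes, a phase has $O(KL^2T)$ probes. By Lemma 9(ii), the ideal run overrules at least one of them with probability

$$O(KL^3Te^{-\Lambda})=O(K^2e^{-\Lambda}).$$

For large $C_0$ this is at most $\delta/(4q^2)$. Otherwise the real and ideal phases coincide, and all assigned signs are correct. Summing over $q$, the probability of a wrong output is below $\delta/2$.

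*Termination.* Suppose $B\ge H$. Add the bounds of Lemma 10 for the two signs. Each repetition in the ideal phase leaves at most $3|U|/8$ arms in expectation. So $U$ is nonempty at the end with probability at most $1/50$, and the real phase stops with probability at least $9/10$. Every instance has finite $H$ for its own profile, so PC stops almost surely.

*Cost.* Let $q_0$ be the first phase with $B\ge H$. Since $B_0\le H$, we have $2^{q_0}B_0\le2H$. Phase $q_0+i$ is reached with probability at most $10^{-i}$. Since $T^2=O(L)$, phase $q$ has expected cost $O(2^qB_0\kappa L^4)$. Summing over phases gives $O(H\kappa L^4)$, with $\kappa$ evaluated at $q_0$.

For Search-Probe, $q_0=O(\log H)$, so $\kappa=O(\ell L+\log\log H)$. This proves Theorem 1. For Match-Probe, $H\le KB_0$ gives $q_0\le L$, so $\kappa=O(\ell+L)$. This proves Theorem 2. ∎

These proofs use $K$ only as an upper bound on the number of arms.

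### A.3 Proof of Proposition 3

Fix $I$, and let $I'$ be its highest $\lceil|I|/2\rceil$ arms. Let $i$ and $j$ be the highest and lowest arms of $I'$. By SST, every pair in $I'$ has rate at most $w_{ij}$. Also $w_{ij'}\ge w_{ij}$ for every $j'\le j$ in $I$, and there are at least $|I|/2$ such arms. Thus $\mathrm{top}_1(i,I)\ge w_{ij}/2$, so $r_\infty(I')\le2r_1(I)$. It follows that

$$|I|/r_1(I)\le4|I'|/r_\infty(I')\le4H_\infty.\qquad∎$$

### A.4 Proof of Theorem 4

The Sandwich pass starts again from $U=[K]$ and runs $N=\lceil C_1L\rceil$ rounds, where $C_1$ is a large constant. PC stops and outputs the signs of this pass if $U$ becomes empty. Put $\xi=1/(2000N)$. The pass uses a filter with a random cutoff, a device familiar from replicable learning (Impagliazzo et al., 2022).

**Filter$(X,(e_i)_{i\in X},\sigma,t)$.** All queries $e_i$ have the same price $c$. Put $\rho=\sqrt{tc}$, and return $\emptyset$ if $\rho>1/4$. Otherwise draw $\theta$ uniformly from $[\rho/2,3\rho/4]$. Estimate each $g(e_i)$ to accuracy $\xi\rho$, and return $\{i:\sigma\hat g(e_i)\ge\theta\}$.

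If $\rho\le1/4$ and the estimates are accurate, the filter keeps all arms with $\sigma g(e_i)\ge\rho$. It keeps only arms with $\sigma g(e_i)>\rho/4$.

To *inspect* an arm, test its pull for both signs at rate $1/B$. Abandon the round unless exactly one test accepts. Inspection does not remove the arm from $U$.

**Algorithm 5: one round of Sandwich**

1. Draw $v$ uniformly from $U$ and inspect it, obtaining a sign $\sigma$. Set $t=|U|/(6B)$.
2. Set $A=\mathrm{Filter}(U,\text{duels }(i,v),-\sigma,t)$.
3. If $A\ne\emptyset$, draw $v'$ uniformly from $A$ and inspect it. Set $t'=|A|/(6B)$ and $A'=\mathrm{Filter}(A,\text{duels }(i,v'),\sigma,t')$. If $A'\ne\emptyset$, inspect any $v''\in A'$.
4. For $(X,\varsigma,z)=(U,\sigma,t)$, and for $(A,-\sigma,t')$ if $A\ne\emptyset$, assign sign $\varsigma$ to:
   - the arms of $\mathrm{Filter}(X,\text{pulls},\varsigma,z)$;
   - each $i\in X$ for which Test$((i,x),\varsigma,z/16)$ accepts for some inspected $x\in\{v',v''\}$ of sign $\varsigma$.
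5. Remove from $U$ the arms assigned a sign in step 4.

*Cost and correctness.* The pass costs $O(NB\Lambda/\xi^2)=O(B\Lambda L^3)$, which is within our bound for a phase. It makes $O(KL)$ estimates. For large $C_0$, all are accurate except with probability $\delta/(4q^2)$. When they are accurate, (1) shows that all assigned signs are correct. So Theorem 1 is preserved.

Now assume SST and $B\ge H_*$. Within each sign class, $a_i$ and $w_{i,b(i)}$ are nondecreasing with distance from the threshold, so $h_i$ is nonincreasing. Also $1/a_i\le h_{b(i)}\le B$, so accurate inspections succeed.

Call a filter *clean* if $|\theta-\sigma g(e_b)|\ge\xi\rho$ for each anchor $b$ in its input. This fails with probability at most $16\xi$. There are at most $4N$ filters, so all are clean except with probability $0.032$. If an accurate, clean filter keeps an anchor $b$, then $\sigma g(e_b)\ge\theta+\xi\rho$. It therefore keeps every input arm whose signed mean is at least as large.

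*Invariant.* While estimates are accurate and filters are clean, an anchor remains in $U$ as long as any arm of its class does. Indeed, no duel test labels an anchor, by SST. If the pull filter on $U$ labels an anchor, it labels the rest of that class too. If the pull filter on $A$ labels an anchor, then step 2 kept that anchor and hence the rest of its class. The pull filter then labels all of them.

*Progress.* Call a round *successful* if some nonempty sign class loses at least a third of its arms in $U$. We show that, when estimates are accurate, favorable draws of $v$ and $v'$ make the round successful, and that these draws have probability at least $1/36$.

Call an arm *central* if at least a third of its class in $U$ lies weakly on each side of it. At least a third of each class is central. A central arm in a class with $m$ remaining arms has $h_i\le3H_*/m$, by monotonicity.

With probability at least $1/6$, $v$ is central in a largest class. By symmetry, suppose this class is positive. Then $h_v\le1/t$. If $a_v\ge t$, the pull filter labels every $i\ge v$ in $U$, and the round is successful.

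Otherwise $w_{v,i_u}\ge t$. By the invariant and SST, $A$ contains $i_u$ and every negative arm of $U$. Moreover,

$$M_{ix}\ge M_{vx}>1/2+\sqrt t/4\qquad\text{for all }x\in A,\ i\ge v.$$

So the round is successful if $v'$ or $v''$ is positive. If at least half of $A$ is positive, then $v'$ is positive with probability at least $1/2$.

In the remaining case, $v'$ is a central negative arm with probability at least $1/6$, and then $h_{v'}\le1/t'$. If $a_{v'}\ge t'$, the pull filter on $A$ makes the round successful. Otherwise $w_{v',i_l}\ge t'$. Then $i_l\in A'$, so $v''$ exists. A positive $v''$ was covered above. A negative $v''$ satisfies

$$M_{iv''}\le M_{v'v''}<1/2-\sqrt{t'}/4\qquad\text{for all }i\le v',$$

so step 4 labels a third of the negative arms.

Thus, given any past without inaccurate estimates or unclean filters, the next round has probability at least $1/36$ of being successful or containing such a failure. At most $2(1+\log_{3/2}K)$ successes are needed. For large $C_1$, a binomial tail bound shows that the pass empties $U$ except with probability $0.01+0.032+\delta/4<1/10$. The doubling argument of A.2, with $H_*$ in place of $H$, completes the proof. ∎

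### A.5 Proof of Theorem 6

We use the chain rule for adaptive sampling, as in Lemma 1 of Kaufmann et al. (2016). If $N_e$ counts the uses of query $e$, the transcript laws $P,P'$ of two instances satisfy

$$\mathrm{kl}(P(\mathcal E),P'(\mathcal E))\le\mathrm{KL}(P\|P')=\sum_e\mathbb E_P[N_e]\,\mathrm{KL}(P_e\|P'_e)\tag{6}$$

for every event $\mathcal E$ determined by the transcript. This extends to runs that do not stop, by taking limits over finite horizons. We also use $\mathrm{kl}(p,p')\le6(p-p')^2$ for $p'\in[1/4,3/4]$.

*The instances.* We first prove (b). Let $I$ attain $H_\ell$. Put $m=|I|$, $r=r_\ell(I)\le1/16$ and $\beta=\max_{i\in I}\beta_i$. Then $\beta^2\le\lambda r$.

Fix a *core* $I_0\subseteq I$ of $\lfloor m/2\rfloor+1$ arms. Fix a total order in which the core is lowest. For an injection $\pi:I_0\to I$, define an instance $\nu_\pi$ as follows.

- Core arms have mean $\tau+R\beta$. Other arms have mean $\tau+R/4$.
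- Each duel favors the higher arm. Its gap is $\max\{\sqrt r,\gamma_{\pi(i)\pi(j)}\}$ for distinct core arms $i,j$, and $1/4$ for all other pairs.

For a core arm $v$, let $\nu_\pi^v$ be obtained by giving $v$ mean $\tau-R\beta$ and moving it to the bottom of the order, with all gaps unchanged. Extending $\pi$ to a permutation shows that $\nu_\pi$ and $\nu_\pi^v$ belong to $\mathcal C^*(\Gamma)$.

Draw $\pi$ uniformly. Let $X_v$ be the cost spent on pulls of $v$ and on duels between $v$ and other core arms. Put $x=\ell/(1000r)$. We claim that

$$\mathbb E_\pi\mathbb E_{\nu_\pi}X_v\ge x/4\qquad\text{for each }v\in I_0.\tag{7}$$

Each query is counted for at most two arms. So (7) gives average cost at least $(m/2)(x/4)/2=\ell H_\ell/16000$, as required.

*Informative opponents are hidden.* Fix $v$ and condition on the values of $\pi$ away from $v$. Then $z=\pi(v)$ is uniform on a set of at least $m/2$ values. For a core arm $j\ne v$, define

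$$u_{zj}=w_{z,\pi(j)}\,\mathbf 1\{w_{z,\pi(j)}>r\}.$$

Let $k=\lceil m/\ell\rceil$. Since $\mathrm{top}_\ell(\pi(j),I)\le r$, fewer than $k$ entries of this row within $I$ exceed $r$, and their sum is at most $kr$. If $k=1$ there are none. If $k\ge2$ then $k\le2m/\ell$. In both cases,

$$\mathbb E_zu_{zj}\le4r/\ell.\tag{8}$$

*Change of measure.* Abort the algorithm just before $X_v$ would exceed $x$. Let $P_z$ and $P_z^-$ be the transcript laws under $\nu_\pi$ and $\nu_\pi^v$. Let $P_0$ be the law under $\nu_\pi$ with all gaps between $v$ and the rest of the core replaced by $\sqrt r$. The law $P_0$ does not depend on $z$.

Between $P_0$ and $P_z$, a duel of $v$ with a core arm $j$ has divergence at most $6u_{zj}$, and all other queries agree. Between $P_0$ and $P_z^-$, such a duel has divergence at most $24(r+u_{zj})$. A pull of $v$ has divergence $2\beta^2\le2\lambda r$, and all other queries agree.

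The expected counts under $P_0$ do not depend on $z$. So (6) and (8) give

$$\mathbb E_z\mathrm{KL}(P_0\|P_z)\le24xr/\ell=0.024,\tag{9}$$

$$\mathbb E_z\mathrm{KL}(P_0\|P_z^-)\le24x(r+4r/\ell)\le0.12\,\ell.\tag{10}$$

Let $\mathcal E$ be the event that the algorithm stops without being aborted and declares $v$ positive. Suppose that the conditional expectation of $X_v$ for the original algorithm is below $x/4$. Markov's inequality and correctness give $\mathbb E_zP_z(\mathcal E)\ge3/4-\delta\ge0.7$. By (9) and the inequalities of Pinsker and Jensen,

$$P_0(\mathcal E)\ge0.7-\sqrt{0.012}>1/2.$$

Correctness also gives $P_z^-(\mathcal E)\le\delta$ for every $z$. Hence

$$\mathrm{KL}(P_0\|P_z^-)\ge\ell/2-\log2\ge\ell/4,$$

which contradicts (10). This proves (7).

For (a), let $I$ attain $H_\infty$, put $r=r_\infty(I)$, and take $\pi$ to be the identity. All the instances now lie in $\mathcal C(\Gamma)$. All $u_{zj}$ vanish, so (8) holds trivially and the same argument applies. ∎

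### A.6 Proof of Proposition 7

Fix a positive arm $i$; negative arms are symmetric. Replace $\mu_i$ by $2\tau-\mu_i$, and set $M_{ij}=M_{ji}=1/2$ for every positive $j<i$. The new instance is cut-consistent, and $i$ is negative in it.

A pull of $i$ has divergence $2(\mu_i-\tau)^2/R^2\le32\lambda a_i$. By SST, a changed duel has divergence at most $4(M_{ij}-1/2)^2\le16w_{i,b(i)}$. Let $X_i$ be the cost of the queries involving $i$. By (6),

$$\frac{32\,\mathbb EX_i}{h_i}\ge\mathrm{kl}(1-\delta,\delta)\ge\frac\ell2.$$

Sum over $i$, noting that each query involves at most two arms. ∎

### A.7 Proof of Corollary 5

For the upper bound, run quickselect with uniformly random pivots. To partition the current set around a pivot $p$, run PC on the other arms with $\lambda=R=1$ and $\tau=1/2$. Simulate a pull of $i$ by a duel $(i,p)$. The total order makes this instance cut-consistent, and it has $a_i=w_{ip}$.

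Its complexity $H_\ell$ is at most $H_\ell^0$. For $|I|\ge2$, pulls can only increase $r_\ell(I)$. For $I=\{i\}$, the pair $\{i,p\}$ shows that $1/w_{ip}\le H_\ell^0$.

Use confidence $\delta/K^2$ in each call. There are at most $K$ calls, so all are correct except with probability $\delta/K$. The expected number of calls is therefore $O(\log K)$. The bound follows from Theorem 1 and the monotonicity of $H_s$ in $s$.

For the lower bound, repeat A.5 without pulls, with $I$ attaining $H_\ell^0$. The core has at least two arms. Place it on consecutive ranks that include $k$ and $k+1$. To form $\nu_\pi^v$, move $v$ to the bottom of the core if it is in the top $k$, and to the top of the core otherwise. This changes the correct answer for $v$ and affects only duels between $v$ and the core. Let $\mathcal E$ be the event that the run stops without being aborted and puts $v$ on its original side. The rest of the proof is unchanged. ∎
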